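# How Far Can Variables Be Filtered Before Markov Boundary Discovery? A Sharp Threshold at Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MBOR algorithm filters the variables with independence tests that condition on at most two variables, deletes the rejected ones, and seeks the Markov boundary among the rest. We ask how strong such a filter can be made before the deletion harms the later search. Under faithfulness and with reliable tests, the limit is exactly two. If the answers to the tests of order at most two are remembered, every variable they exclude can be deleted without raising the order needed to exclude any other variable. For every $k\ge3$, the strongest filter of order $k$ can raise that order from $k+1$ to the size of the boundary, which is the worst possible. On $n$ variables, it can also raise the number of instances that any method needs from $O(\log n)$ to $\Omega(n)$. If one-way functions exist, it can turn a polynomial-time problem into one with no polynomial-time solution.

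## 1 Introduction

The Markov boundary (MB) of a target $T$ is the smallest set of variables given which the others carry no information about $T$. Constraint-based methods find it by testing conditional independence [1, 2, 3]. The *order* of a test is the size of its conditioning set. Tests of high order need many instances, so a method is called data efficient when it keeps the order low.

Rodrigues de Morais and Aussem [1] begin their algorithm MBOR with a filter. Tests of order at most two produce a superset of the boundary, and all other columns are removed from the data. They prove that restricting to any superset preserves the boundary. This suggests an improvement: filter with tests of order three or more, and obtain a smaller superset.

Their argument, however, says nothing about the cost of finding the boundary afterwards. A variable that is useless for predicting $T$ may be needed to show that *another* variable is useless. We determine when this matters. Assuming faithfulness, we prove the following.

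- **Up to order two, deletion costs nothing in test order.** Suppose that a filter has order $k\le2$ and that the answers to all tests of order at most $k$ are remembered. For every $j\ge k$, reliable tests of order at most $j$ on the retained variables exclude everything that such tests on all variables could exclude (Theorem 4).
- **From order three on, the loss can be maximal.** The strongest filter of order $k\ge3$ can raise the required order from $k+1$ to the size of the boundary. If that filter retains $r$ variables, any filter of order $k$ that limits the increase to a constant factor must sometimes retain $\Omega(r^2)$ (Theorem 7).
- **The loss affects all methods.** Consider networks in which every variable is an ancestor of $T$, each non-parent is separated from $T$ by at most $k+1$ variables, and the parents have constant strength. The same filter raises the sample size from $O(\log n)$ to $\Omega(n)$. If one-way functions exist, it also rules out polynomial time (Theorems 8 and 9).

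MBOR runs only some of the tests of order two, and we show that this can itself cause an almost maximal loss (Theorem 5).

Section 2 fixes the notation, and Section 3 describes the difficulty and earlier work. Section 4 gives the method that attains the positive result, and Section 5 proves it correct. Section 6 contains the lower bounds.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on a set $\mathbf U$ of $n$ discrete variables, with $T\in\mathbf U$. We write $Pa$, $An$ and $De$ for parents, ancestors and descendants. Each vertex is its own ancestor and descendant.

The distribution is assumed *faithful* to $\mathcal G$. Thus a statement $A\perp B\mid\mathbf Z$ holds exactly when $\mathbf Z$ d-separates $A$ from $B$. The boundary $\mathbf{MB}_T(\mathcal G)$ consists of the parents, children and spouses of $T$. A test is *reliable* if it reports whether its statement holds. Tests are assumed reliable except where we count instances.

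Two DAGs are *$k$-equivalent* if they agree on all statements of order at most $k$ [4, 5].

**Definition 1.** *A* filter of order $k$ *is a deterministic procedure that uses tests of order at most $k$ and, for every DAG, returns a superset of the boundary of $T$. We put*
$$\mathbf E_k=\mathbf E_k(\mathcal G)=\bigcup\{\mathbf{MB}_T(\mathcal H):\mathcal H\text{ is $k$-equivalent to }\mathcal G\}.$$

A filter of order $k$ behaves identically on $k$-equivalent DAGs, so it retains all of $\mathbf E_k$. Returning exactly $\mathbf E_k$ is therefore the *strongest* filter of order $k$. Clearly $\mathbf E_0\supseteq\mathbf E_1\supseteq\dots\supseteq\mathbf{MB}_T$.

We use two standard descriptions of d-separation. A walk, which may repeat vertices and edges, is *open given* $\mathbf Z$ if every collider occurrence on it is in $\mathbf Z$ and every other occurrence, including the ends, is outside $\mathbf Z$. Write $A\sim_{\mathbf Z}B$ if an open walk joins $A$ and $B$. In particular, $A\sim_{\mathbf Z}A$ when $A\notin\mathbf Z$. Every vertex of an open walk from $A$ to $B$ lies in $An(\{A,B\}\cup\mathbf Z)$.

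For distinct $A,B\notin\mathbf Z$, the relation $A\sim_{\mathbf Z}B$ is d-connection [8]. Equivalently, a path avoiding $\mathbf Z$ joins $A$ and $B$ in the moral graph of $An(\{A,B\}\cup\mathbf Z)$, obtained by joining parents of a common child and dropping directions [9]. The first fact below follows from the walk description, and the other two from the moral graph.

- **(F1)** If $W\sim_{\mathbf Z}A$, $A\to B$ and $B\notin\mathbf Z$, then $W\sim_{\mathbf Z}B$.
- **(F2)** If $A\sim_{\mathbf Z}D$, $D\sim_{\mathbf Z}B$ and $D\in An(\{A,B\}\cup\mathbf Z)$, then $A\sim_{\mathbf Z}B$.
- **(F3)** If $\mathbf Z$ d-separates $A$ from $B$, so does $\mathbf Z\cap An(\{A,B\})$.

**Definition 2.** *Let $A\ne B$. A* witness against $(A,B)$ *is a pair $(W,\mathbf Z)$ with $B\notin\mathbf Z$, $W\sim_{\mathbf Z}A$ and $W\not\sim_{\mathbf Z}B$. Its order is $|\mathbf Z|$. We write $A\dashrightarrow_kB$ if there is no such witness of order at most $k$.*

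By (F1), a witness rules out the edge $A\to B$. This is Lemma 1 of [4]. The case $W=A$ is an ordinary d-separation. The relation $\dashrightarrow_k$ is the same in all $k$-equivalent DAGs.

## 3 Problems with Filtering Before MB Discovery

### 3.1 Loss of Witnesses

Suppose that an ancestor $Y$ reaches the many parents of $T$ through a bottleneck of four variables. One test of order four shows that $Y$ is not adjacent to $T$. If the filter deletes the variables between $Y$ and the parents, it may become necessary to condition on all the parents.

A filter that cannot exclude $Y$ might still exclude all these intermediate variables. We shall see that tests of order three can do so, whereas tests of order two always leave a smallest bottleneck in place. Children and spouses add a second difficulty, since the variable $W$ of a witness must also survive.

### 3.2 Earlier Work

The closest work is that of Wienöbst and Liśkiewicz [4], who compute a representation of all DAGs with given statements of order at most $k$. The set $\mathbf E_k$ can be read from it. We claim no novelty for the last sentence of Theorem 1 or for the case $\mathbf V=\mathbf U$ of Theorem 4, which we prove for completeness. Kocaoglu [5] characterizes $k$-equivalence graphically.

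Korhonen, Fomin and Parviainen [6] determine the order needed to learn a Markov network. Our lower bounds share their device of adding an edge between highly connected vertices. Bounds on the number of tests are given in [7]. In these problems every variable remains available for testing. To our knowledge, the cost of deleting the excluded variables has not been determined as a function of the filter's order.

Minimum d-separators are computed in [10], and rules restricting the members of minimal separators are studied in [11]. Pushing a separator toward one endpoint, as we do in Theorem 2, is a standard technique [12]. In Section 6.4 we hide a variable inside the conditioning set, an idea used in hardness results for conditional independence testing [13]. We also borrow an acyclicity argument from hashing [14].

## 4 New Method

Let $\mathbf V$ consist of $T$ and the output of a filter of order $k$. Before the other columns are deleted, we record the relation $\dashrightarrow_k$ on $\mathbf V$. This takes at most $|\mathbf V|^2$ bits. For MBOR, where $k=2$, it can be computed with $O(|\mathbf V|n^3)$ tests. Algorithm 1 then works inside $\mathbf V$.

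---
**Algorithm 1.** *Refine*

**Require:** $T$: target; $\mathbf V$: retained variables; $\dashrightarrow_k$ on $\mathbf V$; $j\ge k$: largest order allowed
**Ensure:** $\mathbf M$: superset of the boundary of $T$

**Phase I:** *Seek witnesses among the retained variables*

1. For distinct $A,B\in\mathbf V$, set $A\rightsquigarrow B$ if $A\dashrightarrow_kB$ and no witness $(W,\mathbf Z)$ against $(A,B)$ has $|\mathbf Z|\le j$ and $\mathbf Z\cup\{W\}\subseteq\mathbf V$.

**Phase II:** *Collect possible neighbors*

2. Let $\mathbf M=\{Y:Y\rightsquigarrow T\text{ or }T\rightsquigarrow Y\}$.

**Phase III:** *Collect possible spouses*

3. Add $Y\ne T$ to $\mathbf M$ if some $X$ satisfies $T\rightsquigarrow X$, $Y\rightsquigarrow X$, $X\not\rightsquigarrow T$ and $X\not\rightsquigarrow Y$.
---

Call a witness *available* if it has order at most $k$, or has order at most $j$ and lies in $\mathbf V$. Then $A\rightsquigarrow B$ means that no witness against $(A,B)$ is available.

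## 5 Proof of Correctness Under Faithfulness Condition

We need three preliminary theorems. The first says when an added edge goes unnoticed.

**Theorem 1.** *Let $A\notin De(B)$, and obtain $\mathcal G'$ from $\mathcal G$ by adding $A\to B$. If no witness against $(A,B)$ in $\mathcal G$ has conditioning set $\mathbf Z\setminus De(B)$, then $\mathcal G$ and $\mathcal G'$ agree on all statements given $\mathbf Z$. In particular, if $A\dashrightarrow_kB$, they are $k$-equivalent.*

**Proof:** Open walks of $\mathcal G$ remain open in $\mathcal G'$. Conversely, take a walk in $\mathcal G'$ that is open given $\mathbf Z$ and uses the new edge. Read it so that one use goes from $A$ to $B$. Extend that use backwards to a maximal directed segment $W\to\dots\to A\to B$, where possibly $W=A$. The part from $W$ to $A$ lies in $\mathcal G$ and avoids $\mathbf Z$, and $W\notin De(B)$.

Put $\mathbf Z'=\mathbf Z\setminus De(B)$. In $\mathcal G$ we have $W\sim_{\mathbf Z'}A$, and hence $W\sim_{\mathbf Z'}B$ by hypothesis. Take such a walk and stop it at its first visit to $B$. Its vertices lie in $An(\{W,B\}\cup\mathbf Z')$, which contains no proper descendant of $B$. So its last edge points into $B$, and its other vertices lie outside $De(B)$, where $\mathbf Z$ and $\mathbf Z'$ coincide.

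Substitute this walk for the directed segment. The collider status of $B$ is unchanged. The vertex $W$ is still an end or a non-collider, because by maximality any preceding edge points away from it. The resulting walk is open given $\mathbf Z$ and uses the new edge once less. Repeating the step gives an open walk in $\mathcal G$. □

The next theorem is the source of the number two. In an undirected graph with a fixed vertex $B$, call $D\ne B$ *$k$-separable* if some set of at most $k$ vertices other than $B,D$ meets every path from $D$ to $B$.

**Theorem 2.** *Let $k\le2$, and let $W\ne B$ be neither adjacent to $B$ nor $k$-separable. Then some minimum separator of $W$ and $B$ contains no $k$-separable vertex.*

**Proof:** Choose a minimum separator $\mathbf Z$ for which the component $\mathbf R$ of $W$, after removing $\mathbf Z$, is largest. By minimality, each vertex of $\mathbf Z$ has a neighbor in $\mathbf R$. Suppose that $D\in\mathbf Z$ is separated from $B$ by a set $\mathbf Q$ with $|\mathbf Q|\le k$. Let $\mathbf R'$ be the component of $D$ after removing $\mathbf Q$.

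If $\mathbf Q$ missed $\mathbf R$, the connected set $\mathbf R\cup\{D\}$ would lie in $\mathbf R'$, and $\mathbf Q$ would separate $W$ from $B$. Hence $\mathbf Q$ meets $\mathbf R$.

The set $\mathbf R\cup\mathbf R'$ is connected and does not contain $B$. Its outside neighbors lie in $(\mathbf Z\setminus\{D\})\cup(\mathbf Q\setminus\mathbf R)$, which does not contain $B$ either. Their number is at most
$$(|\mathbf Z|-1)+(k-1)\le|\mathbf Z|.$$
They therefore form a minimum separator with a strictly larger component of $W$, a contradiction. □

**Theorem 3.** *Let $k\le2$ and $A\dashrightarrow_kB$. If there is a witness of order at most $j$ against $(A,B)$, then there is one, $(W,\mathbf Z)$, of order at most $j$ such that every $D\in\mathbf Z\cup\{W\}$ satisfies $D\in An(\{A,B\})$ and $D\dashrightarrow_kB$.*

**Proof:** For any $A\ne B$, let $\mathbf N(A)$ be the set of $W\ne B$ that have a directed path to $A$, possibly trivial, on which no vertex after $W$ is an ancestor of $B$. We first prove two claims that hold for every $A\ne B$.

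*(a) If $W\in\mathbf N(A)$ and $\mathbf Z\subseteq An(\{W,B\})$ d-separates $W$ from $B$, then $(W,\mathbf Z)$ is a witness against $(A,B)$.*

The vertices after $W$ on the path are ancestors of neither $W$ nor $B$. So the path avoids $\mathbf Z$, and $W\sim_{\mathbf Z}A$.

*(b) If $(W_0,\mathbf Z)$ is a witness against $(A,B)$, then $\mathbf Z$ d-separates some $W\in\mathbf N(A)$ from $B$.*

On an open walk from $W_0$ to $A$, let $W$ be the last occurrence in $An(\{W_0,B\}\cup\mathbf Z)$. The next edge, if any, points away from $W$. Later vertices are outside $\mathbf Z$, so none is a collider. The rest of the walk is thus directed toward $A$, and $W_0\sim_{\mathbf Z}W$. Hence $W\ne B$ and $W\in\mathbf N(A)$. Finally, $W\sim_{\mathbf Z}B$ would give $W_0\sim_{\mathbf Z}B$ by (F2).

By (a), (b) and (F3), $A\dashrightarrow_kB$ holds exactly when no member of $\mathbf N(A)$ is d-separated from $B$ by at most $k$ variables. Concatenating paths shows that $\mathbf N(D)\subseteq\mathbf N(A)$ for $D\in\mathbf N(A)$. The hypothesis therefore gives
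$$D\dashrightarrow_kB\quad\text{for all }D\in\mathbf N(A).\tag{1}$$

By (b), some $W\in\mathbf N(A)$ is d-separated from $B$ by a set $\mathbf Z_0$ of size at most $j$. Take the first such $W$ in a topological order. Note that $W$ and $B$ are not adjacent.

*Case 1: $W\notin An(B)$.* Every parent of $W$ is in $\mathbf N(A)$. A parent outside $\mathbf Z_0$ would be d-separated from $B$ by $\mathbf Z_0$, by (F1), contrary to the choice of $W$. So $|Pa(W)|\le j$. Since $B$ is neither a descendant nor a parent of $W$, the set $Pa(W)$ d-separates them. By (a) and (1), $(W,Pa(W))$ is the required witness.

*Case 2: $W\in An(B)$.* Every proper ancestor $D$ of $B$ has $\mathbf N(D)=\{D\}$. By (F3), such a $D$ satisfies $D\dashrightarrow_kB$ exactly when it is not $k$-separable in the moral graph of $An(B)$. In that graph, $\mathbf Z_0\cap An(B)$ separates $W$ from $B$, and $W$ is not $k$-separable by (1). Theorem 2 gives a separator $\mathbf Z\subseteq An(B)$ of size at most $j$ whose members all satisfy $D\dashrightarrow_kB$. By (a), $(W,\mathbf Z)$ is the required witness. □

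**Theorem 4.** *Assume faithfulness and reliable tests. Let $k\le2$, $j\ge k$ and $\mathbf E_k\cup\{T\}\subseteq\mathbf V\subseteq\mathbf U$. Then Refine returns exactly $\mathbf E_j$. If $\mathbf V=\mathbf U$, this holds without the restriction $k\le 2$.*

**Proof:** We first show that $\mathbf E_j\subseteq\mathbf M$. Let $\mathcal H$ be $j$-equivalent to $\mathcal G$. The algorithm receives the same input and answers under $\mathcal H$, and $\mathbf{MB}_T(\mathcal H)\subseteq\mathbf V$. So we may argue in $\mathcal H$. A true edge has no witness against it, so Phase II collects the parents and children of $T$.

Let $T\to X\leftarrow Y$, and suppose that Phase II omits $Y$. Take an available witness $(W,\mathbf Z)$ against $(Y,T)$. If $X$ were in $\mathbf Z$, the open walk from $W$ to $Y$ would extend through $Y\to X\leftarrow T$, which is impossible. So $X\notin\mathbf Z$. By (F1), the same pair is a witness against $(X,T)$, and $X\not\rightsquigarrow T$. Exchanging $T$ and $Y$ gives $X\not\rightsquigarrow Y$. Hence Phase III collects $Y$.

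For the reverse inclusion we use two claims about distinct $A,B\in\mathbf V$.

*(c) If $A\in An(B)$ and $B\rightsquigarrow A$, then $A\rightsquigarrow B$.*

An available witness $(W,\mathbf Z)$ against $(A,B)$ forces $A\not\sim_{\mathbf Z}B$, by (F2). Then $(B,\mathbf Z)$ is an available witness against $(B,A)$.

*(d) Let $A\rightsquigarrow B$ and $A\notin De(B)$. Suppose that either $B=T$, or $T\rightsquigarrow B$ and $T\notin De(B)$. Then $A\dashrightarrow_jB$.*

This is immediate if $\mathbf V=\mathbf U$. Otherwise $k\le2$. Suppose the conclusion fails, take the witness from Theorem 3, and let $D\ne T$ be one of its variables. Then $D\dashrightarrow_kB$. Also $D\notin De(B)$, because $D\in An(\{A,B\})\setminus\{B\}$ and $A\notin De(B)$.

Add the edge $D\to B$, and also $T\to B$ if $B\ne T$. Neither addition changes $De(B)$, so Theorem 1 shows that the result is $k$-equivalent to $\mathcal G$. In it, $D$ is a parent or spouse of $T$. Hence $D\in\mathbf E_k\subseteq\mathbf V$. The witness is thus available, contradicting $A\rightsquigarrow B$.

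Now let $Y$ be collected in Phase II. By (c), the pair $\{Y,T\}$ can be written as $(A,B)$ with $A\rightsquigarrow B$ and $A\notin De(B)$. By (d) and Theorem 1, adding $A\to B$ gives a $j$-equivalent DAG. So $Y\in\mathbf E_j$.

If $Y$ is collected in Phase III through $X$, then (c) shows that neither $T$ nor $Y$ is in $De(X)$. By (d) and Theorem 1, adding $T\to X$ and $Y\to X$ gives a $j$-equivalent DAG. Again $Y\in\mathbf E_j$. □

In particular, whenever the tests of order at most $j$ on $\mathbf U$ determine the boundary, *Refine* finds it after any filter of order $k\le\min(j,2)$.

We also record a special case. Suppose that every variable is an ancestor of $T$, and take $\mathbf V=\mathbf U$. By (c), Phase III adds nothing and Phase II collects the $Y$ with $Y\dashrightarrow_jT$. By (F2), it follows that
$$\mathbf E_j=\{Y\ne T:\text{no set of at most $j$ variables d-separates $Y$ from $T$}\}.\tag{2}$$

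## 6 Lower Bounds

### 6.1 The Filter of MBOR

Phase I of MBOR returns a superset $\mathbf{MBS}$ of the boundary but does not record $\dashrightarrow_2$. The next theorem shows that no replacement for its later phases can make up for this.

**Theorem 5.** *For every $m\ge2$ there are DAGs $\mathcal G_0,\mathcal G_1$ with boundaries of sizes $m+1$ and $m+2$, and with $\mathbf E_0=\mathbf{MB}_T$ in each, that have the following properties. Phase I of MBOR receives the same answers on both, and they agree on all statements within $\mathbf{MBS}\cup\{T\}$ of order less than $m$.*

**Proof:** The variables are $T,X,Y,R,S_1,\dots,S_m$. Both graphs contain $T\to X$ and $X\leftarrow S_i\to Y$ for all $i$. In addition, $\mathcal G_0$ contains $R\to Y$, and $\mathcal G_1$ contains $Y\to X$.

Only $X$ is marginally dependent on $T$. In any $0$-equivalent DAG, the boundary therefore lies in $\{X\}\cup Pa(X)$. The pair $(R,\emptyset)$ is a witness against $(R,X)$ in both graphs, and against $(Y,X)$ in $\mathcal G_0$. Hence $\mathbf E_0=\mathbf{MB}_T$ in each.

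In both graphs, the routine *PCSuperSet* of [1] returns $\{X\}$ after marginal tests alone. *SPSuperSet* then finds that $T\perp R\mid X$, and that $Y$ and the $S_i$ depend on $T$ given $X$. These dependencies persist given $X$ and one further variable from $\{Y,S_1,\dots,S_m\}$, because $m\ge2$. So the answers coincide, and only $R$ is deleted.

Removing $R$ from either graph changes no statement about the other variables. The two graphs then differ only by $Y\to X$. If $|\mathbf Z|<m$, some $S_i$ is outside $\mathbf Z$, so every remaining variable outside $\mathbf Z$ is d-connected to $X$ given $\mathbf Z\setminus\{X\}$. There is no witness against $(Y,X)$ with that conditioning set, and Theorem 1 applies. □

### 6.2 What a Filter of Order Three Deletes

A *$j$-circuit* is a DAG whose vertices are divided into a set $\mathbf S$, a set $\mathbf Y$ and a set of *gates*, subject to three conditions.

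1. Each gate lies on at most three edges.
2. Each member of $\mathbf S$ has at most one parent, and every vertex has a directed path to $\mathbf S$.
3. Each $Y\in\mathbf Y$ has no parent, exactly $j$ children, and $j$ directed paths to $\mathbf S$ that pairwise share only $Y$.

The *network* $\mathcal G$ of the circuit is built as follows. Replace each edge $u\to v$ by $u\to e\to e'\to v$, with new vertices $e,e'$. Join the parentless members of $\mathbf S$ by a complete DAG. Finally, add $T$ with $Pa(T)=\mathbf S$. For $Y\in\mathbf Y$, let $\mathcal G_Y$ be $\mathcal G$ with the extra edge $Y\to T$.

**Theorem 6.** *Let $3\le k<j$. Then $\mathcal G$ and $\mathcal G_Y$ are $k$-equivalent, with $\mathbf E_k=\mathbf S\cup\mathbf Y$, and each satisfies $\mathbf E_j=\mathbf{MB}_T$. They agree on all statements given $\mathbf Z$, unless $Y\notin\mathbf Z$ and $\mathbf Z\setminus\{T\}$ d-separates $Y$ from $T$ in $\mathcal G$.*

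**Proof:** Every variable is an ancestor of $T$. By (F2), the conditioning set of a witness against $(Y,T)$ d-separates $Y$ from $T$. So the last assertion follows from Theorem 1. The $j$ disjoint paths show that such a set has at least $j$ members. This gives $k$-equivalence and $\mathbf S\cup\mathbf Y\subseteq\mathbf E_k$.

Now consider the moral graph of either $\mathcal G$ or $\mathcal G_Y$.

- A vertex $e$ has only the neighbors $u$ and $e'$.
- A vertex $e'$ entering $v\in\mathbf S$ has only the neighbors $e$ and $v$.
- A gate, together with the vertices $e'$ entering it, has at most three outside neighbors. These are the vertices $e$ of its incident edges.

So each gate or subdivision vertex is separated from $T$ by at most three variables. A member of $\mathbf Y$ that is not a parent of $T$ is separated from $T$ by its $j$ children. Equation (2) gives the stated values of $\mathbf E_k$ and $\mathbf E_j$. □

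### 6.3 Order of the Tests

**Theorem 7.** *Let $3\le k<j$ and $q,t\ge1$. There is a DAG $\mathcal G$ with $|\mathbf{MB}_T|=jq$, $|\mathbf E_k|=jq+t$ and $\mathbf E_j=\mathbf{MB}_T$ that has the following property. If $\mathbf V$ consists of $T$, $\mathbf E_k$ and any $x$ further variables, then some $k$-equivalent DAG with a strictly larger boundary agrees with $\mathcal G$ on all statements within $\mathbf V$ of order less than*
$$q\,\bigl(j-\lfloor x/t\rfloor\bigr).$$

**Proof:** Let $\mathbf Y=\{Y_1,\dots,Y_t\}$ and $\mathbf S=\{S_{ab}:1\le a\le j,\ 1\le b\le q\}$. For each $(i,a)$, take a binary tree of gates with $q$ leaves, directed away from its root, and make the root a child of $Y_i$. For each $(a,b)$, take a binary tree of gates with $t$ leaves, directed toward its root, and make the root the parent of $S_{ab}$. Draw an edge from leaf $b$ of the outward tree $(i,a)$ to leaf $i$ of the inward tree $(a,b)$.

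This is a $j$-circuit. Let $\mathcal G$ be its network. Theorem 6 gives $\mathbf E_k$ and $\mathbf E_j$.

Let *branch* $(i,a)$ consist of the outward tree and the subdivision vertices of all edges incident to it. Let *collector* $(a,b)$ consist of the inward tree, $S_{ab}$, and the subdivision vertices of the edges among these. All branches and collectors are disjoint, and no branch meets $\mathbf E_k$.

For some $i$, at most $\lfloor x/t\rfloor$ of the branches $(i,a)$ meet $\mathbf V$. For every other $a$ and every $b$, there is a directed path from $Y_i$ to $T$ whose interior lies in branch $(i,a)$ and collector $(a,b)$. A subset of $\mathbf V$ that d-separates $Y_i$ from $T$ must meet all these collectors. It therefore has at least $q(j-\lfloor x/t\rfloor)$ members. By Theorem 6, $\mathcal G_{Y_i}$ is the required DAG. □

Take $x=0$ and $j=k+1$. Before filtering, order $k+1$ excludes every variable outside the boundary. After the strongest filter of order $k$, this needs order $m=|\mathbf{MB}_T|$, even if every statement of order at most $k$ on $\mathbf U$ is remembered.

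No example can need more than order $m$. Suppose that a $k$-equivalent DAG $\mathcal H$ agrees with $\mathcal G$ up to order $m$ within $\mathbf V\supseteq\mathbf E_k\cup\{T\}$. In $\mathcal H$, the set $\mathbf{MB}_T(\mathcal G)$ then d-separates $T$ from each remaining variable of $\mathbf V$. It must contain the parents and children of $T$ in $\mathcal H$, and hence also the spouses.

Next fix an integer $c\ge1$ and take $q=2c$ and $t=jq$, so that $r=|\mathbf E_k|=4cj$. If $x<r^2/(16c)$, then $x/t<j/2$ and the bound exceeds $cj$. On this family, *every* filter of order $k$ must therefore retain at least $r^2/(16c)$ variables that it could have excluded, or else raise the required order by more than a factor $c$.

### 6.4 Sample Size and Running Time

We now allow arbitrary procedures after the filter. Dependence is measured by
$$\Delta(A,B\mid\mathbf Z)=\sum_{z}P(z)\sum_{a,b}\bigl|P(a,b\mid z)-P(a\mid z)P(b\mid z)\bigr|.$$
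By the triangle inequality, changing $P$ by $\varepsilon$ in $\ell_1$ distance changes $\Delta$ by at most $4\varepsilon$. Also, $\Delta\ge\mathbb E|\mathrm{Cov}(\varphi(A),\psi(B)\mid\mathbf Z)|$ for all functions $\varphi,\psi$ with values $\pm1$.

Let $\mathcal C(n,j,\gamma)$ be the class of faithful networks on at most $n$ variables, each with at most eight values, such that:

- every variable is an ancestor of $T$;
- each non-parent is d-separated from $T$ by at most $j$ variables;
- each parent $A$ has $\Delta(A,T\mid\mathbf Z)\ge\gamma$ for every set $\mathbf Z$ of at most $j$ other variables.

A procedure *succeeds* if it returns $\mathbf{MB}_T$ with probability at least $2/3$ on every member of the class.

**Theorem 8.**

*(i) Fix $j$ and $\gamma>0$. Let $\mathbf V=\mathbf U$, or let $\mathbf V=\mathbf E_k\cup\{T\}$ with $k\le2$. A polynomial-time procedure succeeds on $\mathcal C(n,j,\gamma)$ from $O(\log n)$ independent instances of $\mathbf V$.*

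*(ii) Fix $k\ge3$ and put $j=k+1$. There are $\gamma,c>0$ such that, for all large $n$, no procedure succeeds on $\mathcal C(n,j,\gamma)$ from at most $cn$ independent instances of $\mathbf E_k\cup\{T\}$, even if it is told all statements of order at most $k$ on $\mathbf U$. This holds already on networks where $|\mathbf E_k|=O(\log n)$ and $\mathbf E_k$ can be computed from $O(\log n)$ complete instances.*

**Proof:** (i) Each non-parent in $\mathbf V$ is d-separated from $T$ by at most $j$ variables of $\mathbf V$. For $\mathbf V=\mathbf U$ this is assumed. Otherwise it follows from (2) and Theorem 2, applied to the moral graph.

By Hoeffding's inequality and a union bound, $O(\log n)$ instances estimate all marginals on at most $j+2$ variables within $\gamma/10$ in $\ell_1$, with probability at least $2/3$. On that event, the parents are exactly the $A$ whose estimated $\Delta(A,T\mid\mathbf Z)$ exceeds $\gamma/2$ for all $\mathbf Z\subseteq\mathbf V\setminus\{A,T\}$ of size at most $j$.

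(ii) The deleted variables will encrypt the separator of a single candidate $Y$.

*The graphs.* Let $L=2^\ell$. For $a=1,\dots,j$, the set $\mathbf S$ contains a vertex $C_a$ and $2\ell$ parentless *key* vertices, grouped into two $\ell$-tuples $K_a=(K_a',K_a'')$. For tables $g_a,h_a:\{\pm1\}^\ell\to\{\pm1\}$, define the *pad*
$$f_a(K_a)=g_a(K_a')\,h_a(K_a'').$$

Store each table in $L$ parentless gates and read it with a binary decision tree. A decision on a key bit $s$ is $\max(\min(s,u),\min(-s,v))$, which takes three gates. One more gate multiplies the two table values. A last gate multiplies the pad by an input from $Y$ and feeds $C_a$.

With $\mathbf Y=\{Y\}$, this is a $j$-circuit whose wiring does not depend on the tables. Its network has $\Theta(L)$ variables. Choose the largest $L$ for which there are at most $n$, so that $L=\Theta(n)$. By Theorem 6, $\mathcal G$ and $\mathcal G_Y$ satisfy the two graphical conditions of the class and are $k$-equivalent. Moreover, $\mathbf E_k=\mathbf S\cup\{Y\}$ has size $O(\log n)$.

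*The distributions.* Every variable has three coordinates in $\{\pm1\}$. The three resulting layers are independent.

1. In the first layer, $Y$ and the keys are independent and uniform. Let $W_a$ be the $a$-th child of $Y$ in $\mathcal G$. Independently for each $a$, it equals $Y$ with probability $3/4$. Other subdivision vertices copy their parent and gates compute their function, giving $C_a=W_af_a(K_a)$. Under $\mathcal G$, put $T=C_If_I(K_I)=W_I$ for a uniform random index $I$. Under $\mathcal G_Y$, let $T$ equal $Y$ with probability $3/4$, with fresh noise.
2. In the second layer, the keys and $T$ have the following joint law: draw $\theta$ uniformly from $[-1,1]$, then draw them independently with mean $\theta$. These vertices form a complete DAG, so $\theta$ need not be a variable of the network. All other variables are constant.
3. In the third layer, the $C_a$ are independent and uniform, and $T$ copies a uniformly chosen one of them. All other variables are constant.

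Each distribution factorizes along its graph.

*Strength of the dependencies.* Put $\gamma=3^{-j}/(4j)$ and let $|\mathbf Z|\le j$. We bound expected conditional covariances with $T$, one layer at a time.

For a key, the second layer gives $\mathbb E\,\mathrm{Var}(\theta\mid\mathbf Z)=2/(3(i+2))$, where $i\le j$ is the number of keys in $\mathbf Z$. For $C_a$, the third layer gives $1/j$.

For $Y$ we use the first layer. The variables other than $T$ depend on $Y$ only through $W_1,\dots,W_j$. Given these, the odds of $Y$ lie in $[3^{-j},3^j]$. Hence $\mathbb E\,\mathrm{Var}(Y\mid\mathbf Z)\ge3^{-j}$. Under $\mathcal G_Y$ we have $\mathrm{Cov}(Y,T\mid\mathbf Z)=\frac12\mathrm{Var}(Y\mid\mathbf Z)$. So in both networks every parent of $T$ has $\Delta\ge2\gamma$.

Now consider $Y$ under $\mathcal G$, with $|\mathbf Z|\le k$. Here
$$\mathrm{Cov}(Y,T\mid\mathbf Z)=\frac1j\sum_a\mathrm{Cov}(Y,W_a\mid\mathbf Z).$$
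In the first layer, the variables other than $Y,T$ form $j$ blocks, one for each $a$, which are independent given $Y$. Block $a$ depends on $Y$ only through $W_a$. The conditional law of $(Y,W_a)$ therefore has the form $\alpha(y)P(w\mid y)\beta(w)$ with $\alpha,\beta\ge0$. This $2\times2$ table has nonnegative determinant, so every term of the sum is nonnegative.

Since $k<j$, some block misses $\mathbf Z$, and its term equals $\frac12\mathrm{Var}(Y\mid\mathbf Z)$. Thus $\Delta(Y,T\mid\mathbf Z)\ge2\gamma$ in this case too.

*Faithfulness.* For a fixed DAG and fixed finite state spaces with at least two values each, the unfaithful parameters have Lebesgue measure zero [15]. Replace each distribution by a faithful one within $2^{-n}$ in $\ell_1$. For large $n$, the bounds above remain at least $\gamma$, so the networks belong to $\mathcal C(n,j,\gamma)$. The bounds also show that the procedure in (i), run on $\mathbf U$ with order $k$, computes $\mathbf E_k$ from $O(\log n)$ instances.

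*Indistinguishability.* Draw all table entries independently and uniformly, and consider $N\le L/(4j)$ instances of the unperturbed distributions. The last two layers have the same law under both graphs, so we examine the first.

For each $a$, form a bipartite multigraph on the entries of $g_a$ and $h_a$, with one edge $(K_a',K_a'')$ per instance. A cycle of length $2s$ requires $2s$ instances and $2s$ independent coincidences, each of probability $1/L$. The probability that one of the $j$ multigraphs has a cycle is therefore at most
$$j\sum_{s\ge1}(N/L)^{2s}\le\frac{j}{16j^2-1}<\frac1{60}.$$

Fix keys for which all these multigraphs are forests. Explore each tree from a root. Every edge introduces a fresh table entry, so all $jN$ pads are independent and uniform. They are also independent of the values of $Y$, the $W_a$ and $T$, because under $\mathcal G$ we have $T=W_I$ whatever the tables are.

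The observed $C_a$ are thus independent uniform signs, independent of the pairs $(Y,T)$. These pairs have the same law under both graphs: $Y$ is uniform and $T=Y$ with probability $3/4$.

The two laws of the retained data, averaged over the tables, are therefore within $1/60$ in total variation. The perturbation adds at most $N2^{-n}$. Since the boundaries differ, every procedure has average success probability at most $\frac12+\frac1{120}+o(1)<\frac23$. □

Replacing the tables by small circuits gives a bound on time. We use the following result [16, 17]. If one-way functions exist, there are functions $\{\pm1\}^{2\ell}\to\{\pm1\}$, computable in polynomial time from a random seed of length polynomial in $\ell$, that no polynomial-time oracle algorithm distinguishes from uniformly random functions with non-negligible advantage.

**Theorem 9.** *Assume that one-way functions exist, and take $k,j,\gamma$ as in Theorem 8(ii). No randomized procedure running in time polynomial in $n$ succeeds on $\mathcal C(n,j,\gamma)$ for all large $n$ from instances of $\mathbf E_k\cup\{T\}$ and the statements of order at most $k$ on $\mathbf U$.*

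**Proof:** In the preceding construction, let $f_1,\dots,f_j$ be pseudorandom functions with independent seeds. Store the seeds in parentless gates. Use gates with at most two inputs and one output, and copying gates with one input and two outputs. Remove gates that have no path to an output.

This is a $j$-circuit whose wiring is independent of the seeds, and $n\ge\ell$ is polynomial in $\ell$. The bounds on $\Delta$ did not use the form of the $f_a$, so the perturbed networks belong to the class.

Suppose that a procedure as in the statement exists. Given oracles for $f_1,\dots,f_j$, choose $\mathcal G$ or $\mathcal G_Y$ at random. Compute the statements of order at most $k$ from the graph, which takes polynomial time for fixed $k$. Simulate instances of the retained variables, using the oracles for the pads. Run the procedure, and accept if it returns the boundary of the chosen graph.

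With pseudorandom oracles, we accept with probability at least $2/3-o(1)$, since the perturbation is exponentially small. With uniformly random oracles, polynomially many instances repeat a value of some $K_a$ with probability $o(1)$. When there is no repetition, the pads are independent and uniform. As before, we then accept with probability at most $1/2+o(1)$. Replacing the $j$ oracles one at a time gives a distinguisher with constant advantage, a contradiction. □

## 7 Discussion and Conclusion

MBOR limits its filter to order two in order to keep the tests reliable. Two is also the largest order at which every excluded variable can always be deleted without raising the order needed later. The answers to the low-order tests must be recorded before the deletion, as Theorem 5 shows. At order three the filter can erase an arbitrary circuit, and the later search may then need larger conditioning sets, more instances and more time.

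The lower bounds are worst-case constructions and do not show how often the loss occurs in practice. Theorem 4 covers all DAGs but assumes reliable tests, and its finite-sample counterpart is proved only for the class in Section 6.4. One question left open is whether the quadratic bound of Section 6.3 is tight: for $k\ge3$, can a filter of order $k$ always avoid any increase in order while retaining $O(|\mathbf E_k|^2)$ variables?
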